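\documentclass[twocolumn,amsmath,amssymb,prx,aps]{revtex4-2}

\usepackage{braket}
\usepackage{mathtools}
\usepackage{amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem*{corollary*}{Corollary}

\begin{document}

\title{A coupling proof of the postselection barrier for simulation-free observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the question of what can be learned about an ensemble of post-measurement states without a model of how the states depend on the measurement outcomes. McGinley proved that an observer who treats all outcomes symmetrically needs exponentially many samples, in the collision entropy of the outcomes, to tell the ensemble from one that always supplies the average state. We prove this theorem in a few lines. Supplying the average state amounts to keeping the true states and redrawing their labels, and the new labels are usually a renaming of the old ones, which such an observer cannot notice. The proof uses only linearity of probabilities and a union bound, and covers all ensembles and all collective measurements. It also gives the exact maximum success probability over ensembles, for every outcome distribution and every number of samples. We further give an elementary proof, by a standard perturbation argument, of the other theorem of the same work, which states that almost all states in an extremal ensemble are pure.
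\end{abstract}

\maketitle

\section{Introduction}

A many-body experiment that involves measurements produces a random record of outcomes, together with a quantum state that depends on this record. Phenomena such as measurement-induced entanglement transitions \cite{Li2018,Skinner2019} and emergent state designs \cite{Ho2022,Cotler2023} concern these conditional states, and need not be visible in their average. They are hard to observe because the same record almost never occurs twice.

McGinley \cite{McGinley} showed how a classical simulation of the device can be used to bound properties of the conditional states, and proved two theorems that limit what can be inferred. The first says that a small number of expectation values can always be explained by an ensemble of mostly pure states. The second, which is the one announced in the abstract of that work, says that an observer with no simulation cannot efficiently tell the conditional states from their average. Its proof symmetrizes the joint state of all samples, expresses the optimal success probability as a trace norm, splits this norm into orthogonal blocks, and controls the dominant block through a cancellation against the others.

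In this paper we give a proof of the second theorem that needs none of these steps. We generate both hypotheses in a single random experiment, in such a way that the observer receives \emph{the same quantum states} under each. Only the classical labels differ. The task is then to compare two random strings, and no operator has to be estimated.

The ingredients have classical precedents. Running two experiments together so that they agree outside a rare event is the coupling method \cite{Lindvall1992}, which is also the usual route to birthday bounds in cryptography \cite{Bellare2006}. The fact that a label-symmetric test sees only which labels coincide is basic to distribution testing \cite{Batu2013,Valiant2011}. It underlies the block decomposition in Ref.~\cite{McGinley}, and Yao and Zhuang use it to characterize the minimum error in testing between two ensembles \cite{Yao2026}. Du \textit{et al.}~\cite{Du2026} prove worst-case hardness of estimating nonlinear properties even with access to a purification, whereas the theorem considered here applies to every individual ensemble. Our contribution is the choice of coupling, and the exact bound that results from it. We are not aware of an earlier proof of the theorem along these lines.

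\section{Summary of main results}

\subsection{Setup}

Let $\mathcal{Z}$ be a finite set of labels. Each query to the device returns a label $z$, with probability $p_z$, and one copy of a density matrix $\rho_z$ on a Hilbert space of dimension $d$. Different queries are independent. We write
\begin{align}
\mathcal{E} &= \{(p_z,\rho_z)\}_{z\in\mathcal{Z}}, &
\bar\rho &= \sum_z p_z\rho_z
\end{align}
for the ensemble and its average state. For a string $\vz=(z_1,\ldots,z_M)$ of $M$ labels we set
\begin{align}
p(\vz) &= \prod_{i=1}^M p_{z_i}, &
\rho_{\vz} &= \bigotimes_{i=1}^M \rho_{z_i}.
\end{align}

A permutation $\tau$ of $\mathcal{Z}$ renames the entries of a string, $\tau\vz=(\tau(z_1),\ldots,\tau(z_M))$. We write $\vz\sim\vw$ if $\vw=\tau\vz$ for some $\tau$. A \emph{coincidence} in $\vz$ is a pair $i<j$ with $z_i=z_j$.

\subsection{Results and structure of paper}

Our theorems are numbered as in Ref.~\cite{McGinley}. Section~\ref{sec:Pure} briefly treats Theorem~\ref{thm:Extreme}, on extremal ensembles, for which our proof is shorter than the original but follows a known method.

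Our main result is the proof of Theorem~\ref{thm:Distinguish}, discussed in Section~\ref{sec:NoSim}. It shows that a simulation-free observer beats a random guess by at most $\frac12\Prob(\vz\not\sim\vw)$, where $\vz$ and $\vw$ are two independent records of $M$ labels. This implies the bound of Ref.~\cite{McGinley}, and is attained for every $p$ and $M$. The proofs are in Appendices~\ref{app:Extreme} and \ref{app:Distinguish}. They are independent of each other and rely on no cited result.

\section{Extremal ensembles \label{sec:Pure}}

Fix the probabilities $p_z$, Hermitian operators $A^{(i)}_z$, and real numbers $b_i$, for $i=1,\ldots,R$. Let $\mathcal{K}$ be the convex set of families of density matrices $(\rho_z)_{z\in\mathcal{Z}}$ that satisfy
\begin{align}
\sum_z p_z \Tr[A^{(i)}_z\rho_z] = b_i, \qquad i=1,\ldots,R.
\label{eq:Consistent}
\end{align}
When the $b_i$ are expectation values measured on the device, $\mathcal{K}$ contains the true ensemble and so is nonempty. In Appendix~\ref{app:Extreme} we prove the following.

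\begin{theorem}
\label{thm:Extreme}
At an extreme point of $\mathcal{K}$, at most $R$ of the states $\rho_z$ are mixed.
\end{theorem}

\begin{corollary*}
If $\mathcal{K}$ is nonempty, it contains a family with at most $R$ mixed states.
\end{corollary*}

The original proof invokes a theorem of Dubins \cite{Dubins1962} and classifies the faces of a product of convex sets. It is enough to use the linear dependence of $R+1$ vectors in $\mathbb{R}^R$. This is the perturbation method familiar from semidefinite programming \cite{Pataki1998,Chiribella2023} and from the Shapley--Folkman lemma \cite{Artstein1980}, reduced to one direction per label, and we claim no novelty for it. Indeed, Corollary~2 of Ref.~\cite{Chiribella2023} counts all directions and gives $\sum_z[(\operatorname{rank}\rho_z)^2-1]\leq R$, so that $R$ can even be replaced by $\lfloor R/3\rfloor$.

\section{What can be learned without a simulation? \label{sec:NoSim}}

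\subsection{The distinguishing task}

A fair coin decides whether the device realises $\mathcal{E}_1=\{(p_z,\rho_z)\}$ or $\mathcal{E}_2=\{(p_z,\bar\rho)\}$. After $M$ queries, the observer accordingly holds one of the states
\begin{subequations}
\label{eq:States}
\begin{align}
\sigma_1 &= \sum_{\vz} p(\vz)\proj{\vz}\otimes\rho_{\vz}, \\
\sigma_2 &= \sum_{\vz} p(\vz)\proj{\vz}\otimes\bar\rho^{\otimes M}.
\end{align}
\end{subequations}
Any strategy for guessing the coin, including adaptive and entangled ones, is described by a measurement $\{E,\mathbb{I}-E\}$ with $0\leq E\leq\mathbb{I}$, where $E$ corresponds to the guess $\mathcal{E}_1$. Its success probability obeys
\begin{align}
2p_{\rm succ}-1 = \Tr[E\sigma_1]-\Tr[E\sigma_2].
\label{eq:Success}
\end{align}
Following Ref.~\cite{McGinley}, we call the strategy \emph{simulation-free} if renaming the labels has no effect on it:
\begin{align}
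U_\tau^\dagger E U_\tau = E \quad\text{for every permutation $\tau$ of $\mathcal{Z}$}.
\label{eq:Symmetry}
\end{align}
Here $U_\tau$ sends $\ket{\vz}$ to $\ket{\tau\vz}$ and acts trivially on the quantum registers. (Ref.~\cite{McGinley} prints this condition without the adjoint. That form implies ours, since the two agree for transpositions, which generate all permutations.)

\begin{theorem}
\label{thm:Distinguish}
Let $\vz$ and $\vw$ be independent strings of $M$ labels, each distributed according to $p(\cdot)$. For every ensemble, every simulation-free strategy satisfies
\begin{align}
p_{\rm succ}-\frac12 \;\leq\; \frac12\,\Prob(\vz\not\sim\vw) \;\leq\; \binom{M}{2}\sum_z p_z^2.
\label{eq:Main}
\end{align}
If the $\rho_z$ are mutually orthogonal pure states, some simulation-free strategy makes the first inequality an equality.
\end{theorem}

Since $\binom M2\leq M^2$, this contains Theorem~2 of Ref.~\cite{McGinley}, which states that $p_{\rm succ}\leq\frac12+M^2\sum_zp_z^2$. The rightmost expression in Eq.~\eqref{eq:Main} also appears in the last step of the original proof. The middle expression is the best possible bound that depends only on $p$ and $M$.

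\subsection{Redrawing the labels}

The idea of the proof, which is given in Appendix~\ref{app:Distinguish}, is that a device for $\mathcal{E}_2$ can be built from a device for $\mathcal{E}_1$. Run the latter $M$ times, obtaining labels $\vw$ and the state $\rho_{\vw}$. Keep the state, but report an independently drawn string $\vz$ in place of $\vw$. If neither string has a coincidence, this substitution merely renames the labels, and a simulation-free observer responds exactly as before.

This avoids the one delicate point in a direct calculation. Conditioning on the absence of coincidences correlates the samples, so that their average state is in general no longer $\bar\rho^{\otimes M}$. The cancellation between blocks in Ref.~\cite{McGinley} is there to control this discrepancy. We compare the two hypotheses for each fixed pair $(\vz,\vw)$ before averaging, and the discrepancy never arises.

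\subsection{How many samples are needed?}

Let $H=-\log_2\sum_zp_z^2$ be the collision entropy. By Eq.~\eqref{eq:Main}, a success probability of $2/3$ requires $M\geq 2^{H/2}/\sqrt3$.

A single qubit already shows that this scaling cannot be improved. Take $p$ uniform on an even number $N=2^H$ of labels, with $\rho_z=\proj{0}$ for half of them and $\rho_z=\proj{1}$ for the rest. Measure every qubit in this basis, and guess $\mathcal{E}_1$ unless two equal labels come with different bits. This simulation-free strategy is always right for $\mathcal{E}_1$. For $\mathcal{E}_2$ the bits are independent and uniform, so it is right with probability at least $c/2$, where
\begin{align}
c = 1-\prod_{j=0}^{M-1}\Big(1-\frac jN\Big) \geq 1-e^{-M(M-1)/(2N)}
\label{eq:Birthday}
\end{align}
is the probability of a coincidence. Hence $p_{\rm succ}\geq\frac12+\frac c4$, which exceeds $2/3$ once $M(M-1)\geq4N$. The regime of indistinguishability is therefore $M\ll2^{H/2}$. The exponent $H$ quoted in the discussion after Theorem~2 of Ref.~\cite{McGinley} should be halved, although the theorem itself is unaffected.

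\section{Conclusion and outlook}

We have derived the postselection barrier for simulation-free observers from the fact that two independent measurement records are usually renamings of one another. Quantum mechanics enters only through the linearity of outcome probabilities in the state, which explains why the bound is indifferent to the dimension of the system and to the use of entangled measurements.

The same proof applies to an observer with a partial model, who can compute only some coarse feature of each label, such as a total charge. As shown in Appendix~\ref{app:Partial}, this observer cannot tell the true states from their averages at fixed values of that feature. One question we leave open is the exact optimum at fixed dimension, since the ensembles we use to saturate Eq.~\eqref{eq:Main} require $d\geq|\mathcal{Z}|$.

\appendix

\section{Proof of Theorem \ref{thm:Extreme} \label{app:Extreme}}

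Suppose that $(\rho_z)\in\mathcal{K}$ has mixed states on a set $S$ of $R+1$ labels. For each $z\in S$, choose orthonormal eigenvectors $u_z,v_z$ of $\rho_z$ whose eigenvalues are both at least some $\epsilon_z>0$, and put
\begin{align}
\Delta_z=\epsilon_z\big(\proj{u_z}-\proj{v_z}\big).
\end{align}
Then $\rho_z+t\Delta_z$ is a density matrix whenever $|t|\leq1$. The $R$ homogeneous real equations
\begin{align}
\sum_{z\in S}t_z\,p_z\Tr[A^{(i)}_z\Delta_z]=0,\qquad i=1,\ldots,R,
\end{align}
have $R+1$ unknowns, so they have a nonzero solution, which we scale so that all $|t_z|\leq1$. Replacing $\rho_z$ by $\rho_z\pm t_z\Delta_z$ on $S$ gives two distinct points of $\mathcal{K}$ with midpoint $(\rho_z)$. Hence $(\rho_z)$ is not extreme. \hfill$\square$

For the corollary, maximize $\sum_z\Tr[\rho_z^2]$ over the nonempty compact set $\mathcal{K}$. This function is strictly convex, so any maximizer is an extreme point.

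\section{Proof of Theorem \ref{thm:Distinguish} \label{app:Distinguish}}

\subsection{Upper bound}

Let
\begin{align}
f(\vz,\vw)\coloneqq\Tr\big[E\,(\proj{\vz}\otimes\rho_{\vw})\big]\in[0,1]
\end{align}
be the probability of guessing $\mathcal{E}_1$ when given the labels $\vz$ and the state $\rho_{\vw}$. Draw $\vz$ and $\vw$ independently from $p(\cdot)$. Since $\Ex\,\rho_{\vw}=\bar\rho^{\otimes M}$, Eq.~\eqref{eq:Success} reads
\begin{align}
2p_{\rm succ}-1=\Ex\big[f(\vw,\vw)-f(\vz,\vw)\big].
\label{eq:Coupling}
\end{align}
The bracket is at most $1$, and by Eq.~\eqref{eq:Symmetry} it vanishes whenever $\vw=\tau\vz$. This proves the first inequality in Eq.~\eqref{eq:Main}.

If neither string has a coincidence, the map $z_i\mapsto w_i$ is well defined and injective, so it extends to a permutation of $\mathcal{Z}$, and $\vz\sim\vw$. Each string has $\binom M2$ possible coincidences, each of probability $\sum_zp_z^2$. The union bound gives $\Prob(\vz\not\sim\vw)\leq2\binom M2\sum_zp_z^2$, which is the second inequality. \hfill$\square$

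\subsection{Equality}

If the $\rho_z$ are mutually orthogonal pure states, then
\begin{align}
E=\sum_{\vz,\vw\,:\,\vz\sim\vw}\proj{\vz}\otimes\rho_{\vw}
\end{align}
is a projector. It satisfies Eq.~\eqref{eq:Symmetry}, because $\tau\vz\sim\vw$ if and only if $\vz\sim\vw$. For this choice, $f(\vz,\vw)$ is $1$ if $\vz\sim\vw$ and $0$ otherwise. The right side of Eq.~\eqref{eq:Coupling} therefore equals $\Prob(\vz\not\sim\vw)$. \hfill$\square$

It follows that the coefficient $\binom M2$ cannot be reduced either. Fix $M\geq2$ and take $p$ uniform on $N$ labels, so that $\sum_zp_z^2=1/N$. If exactly one of the two strings has a coincidence, then $\vz\not\sim\vw$. With $c$ as in Eq.~\eqref{eq:Birthday}, as $N\to\infty$ we obtain
\begin{align}
\frac12\Prob(\vz\not\sim\vw)\geq c(1-c)=\binom M2\frac1N+O(N^{-2}).
\end{align}

\section{Observers with a partial model \label{app:Partial}}

Partition $\mathcal{Z}$ into sectors of positive probability, and require Eq.~\eqref{eq:Symmetry} only for permutations that preserve every sector. Redefine $\mathcal{E}_2$ so that it supplies, with each label $z$, the $p$-weighted average of the states in the sector of $z$. We claim that $p_{\rm succ}\leq\frac12+\binom M2\sum_zp_z^2$ still holds.

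Draw $\vz$ from $p(\cdot)$, and then draw each $w_i$ independently from $p$ conditioned on the sector of $z_i$. The string $\vw$ again has distribution $p(\cdot)$, and $\Ex[\rho_{\vw}\,|\,\vz]$ is the state that $\mathcal{E}_2$ supplies with $\vz$. Thus Eq.~\eqref{eq:Coupling} is unchanged. If neither string has a coincidence, $z_i\mapsto w_i$ extends within each sector to a sector-preserving permutation, so the bracket vanishes. The union bound uses only the separate distributions of $\vz$ and $\vw$, and the claim follows. \hfill$\square$

\end{document}
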